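# Submodular Maximization via Adaptive Polynomials of Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matroid-constrained maximization of nonnegative combinations of functions $h(g(\mathbf x))$, where $h$ is analytic, concave and nondecreasing, and $g$ is a monotone submodular multilinear function. We give a deterministic polynomial-time algorithm with ratio $1-1/e$, with no $\epsilon$ loss. Earlier deterministic algorithms for this class lose $\epsilon$ and need time quasi-polynomial in the input or exponential in $1/\epsilon$. Our algorithm replaces Taylor series by polynomials of constant degree that are refitted at every iterate. For $h(s)=\log(1+s)$, degree two suffices.

## 1 Introduction.

Monotone submodular maximization over a matroid underlies problems in summarization, influence maximization, facility location and caching. Continuous greedy [2] achieves the ratio $1-1/e$, and no larger constant is possible unless P = NP [6]. The algorithm is randomized, because it evaluates the multilinear relaxation $G$ by sampling.

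Özcan, Moharrer and Ioannidis [1] removed the sampling for objectives $f=\sum_j w_jh_j(g_j)$ with $h_j$ analytic and $g_j$ multilinear. They replace $h_j$ by a Taylor polynomial of degree $L$. Their main theorem states that, after $K$ iterations,

$$G(\mathbf y_K)\ge (1-1/e)\,G(\mathbf y^*)-D\,\varepsilon(L)-\frac{P}{2K}.\tag{1.1}$$

Here $\mathbf y^*$ is a fractional optimum, $D$ bounds the norm of feasible points, $P$ is twice the optimal value, and $\varepsilon(L)$ is the bias of the estimator. In their examples on $N$ elements, (1.1) gives a loss of $\epsilon$ when $L$ is of order $\log(N/\epsilon)$. A degree-$L$ polynomial in a function with $m$ terms can have $\binom mL$ terms, so the cost is $m^{O(\log(N/\epsilon))}$. (The polynomial term count in [1, Sec. 5.4] holds only for fixed $L$.)

Buchbinder and Feldman [3] later obtained $1-1/e-\epsilon$ deterministically for every monotone submodular function, at a cost exponential in $1/\epsilon$. Neither result gives $1-1/e$ in polynomial time, or even $1-1/e-\epsilon$ in time polynomial in the input and $1/\epsilon$.

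We obtain both guarantees when each $h_j$ is concave and nondecreasing, each $g_j$ is monotone submodular, and $w_j\ge0$. Our contributions are as follows:

- We construct an estimator whose degree depends only on the functions $h_j$ and whose guarantee has **no bias term**.
- We derive a **deterministic polynomial-time algorithm with ratio $1-1/e+1/(3r)$** over any matroid of rank $r$.
- We prove that **degree two** suffices for $\log(1+s)$, which covers the summarization, influence and facility location objectives analyzed in [1]. Their cache network objective is covered at any fixed maximum load.
- We extend the guarantee to nested compositions of any fixed depth.

Secs. 2–4 give related work and background. Sec. 5 states our results, Sec. 6 applies them, and Sec. 7 concludes. The proofs are in the appendices.

## 2 Related Work.

**Deterministic Algorithms.** The local search of [3] uses $2^{O(1/\epsilon)}$ oracle calls per evaluation of its potential. Li [5] refines its parameter and leaves the algorithm unchanged. The extended multilinear extension [4] also has cost exponential in $1/\epsilon$.

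**Structured Objectives.** Pipage rounding gives $1-1/e$ deterministically for coverage [7]. For concave functions of *counts*, better ratios are known [12, 13]. Those relaxations use the linearity of the inner function, whereas our $g_j$ may be any monotone submodular multilinear function, with coefficients of any sign and size. Nested compositions of concave and linear functions are studied in [14].

**Polynomial Estimators.** Power series estimators originate with Mahdian et al. [10]. They were generalized in [1] and applied to stochastic objectives in [11]. These works fix the polynomial in advance and incur a bias.

**Connection to Other Works.** The closest work is [1], from which we take the model and the observation that polynomials in multilinear functions have computable relaxations. Our search direction is the non-oblivious gradient of Filmus and Ward [8] and Zhang et al. [9], with the Poisson parametrization of [15]. Guessing one element to absorb a small error is also from [8]. Rounding on a computable minorant is the method of pessimistic estimators [16], and bounding expectations by tangent polynomials is classical [17]. The new ingredient is Thm. 5.1, which charges the entire approximation error to slack in the $1-1/e$ analysis.

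## 3 Technical Preliminaries.

### 3.1 Submodularity and Matroids.

We identify subsets of $V=\{1,\dots,N\}$ with binary vectors. For a set function $p$, write
$$p(i\mid\mathbf x)=p(\mathbf x\vee\mathbf e_i)-p(\mathbf x),\qquad p^\circ=p-p(\mathbf 0).$$
The function is monotone submodular if all marginals $p(i\mid\mathbf x)$ are nonnegative and nonincreasing in $\mathbf x$. Nonnegative combinations preserve this property, as does applying a concave nondecreasing function. The multilinear relaxation $G_p(\mathbf y)$ is the mean of $p$ under independent Bernoulli($y_i$) coordinates.

Let $\mathcal M$ be a matroid of rank $r\ge1$, with loops deleted, and let $P(\mathcal M)$ be its polytope. Put
$$\rho=1-1/e,\qquad \mathrm{OPT}=\max_{\mathbf x\in\mathcal M}f^\circ(\mathbf x),\qquad f_{\max}=\max_i f^\circ(\mathbf e_i)\le \mathrm{OPT}.$$
For $f\ge0$, a ratio proved for $f^\circ$ also holds for $f$. We use two known deterministic polynomial-time procedures.

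1. **Pipage rounding** [7, 15, 2]. Given $\mathbf y\in P(\mathcal M)$ and exact access to $G_q$ for a monotone submodular $q$, it finds $\mathbf x\in\mathcal M$ with $q(\mathbf x)\ge G_q(\mathbf y)$. In particular, $G(\mathbf y^*)=f(\mathbf 0)+\mathrm{OPT}$.
2. **Euclidean projection** $\Pi$ onto $P(\mathcal M)$. This is separable convex minimization over a polymatroid [18].

We work with exact real arithmetic. An independence query, an evaluation of $\exp$, $h_j$ or $h_j'$, and the solution of a univariate polynomial equation of fixed degree each count as one operation.

### 3.2 The Non-Oblivious Gradient.

Given $\mathbf y\in[0,1]^N$, let $X_t$ be a binary vector with independent coordinates of means $1-e^{-ty_i}$, and put $X=X_1$. Define $\mathbf d_p(\mathbf y)$ by
$$d_{p,i}(\mathbf y)=\int_0^1e^{t-1}\,\mathbb E[p(i\mid X_t)]\,dt .$$

**Lemma 3.1.** *If $p$ is monotone submodular, then for every binary $\mathbf x$,*
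$$\langle \mathbf d_p(\mathbf y),\mathbf x-\mathbf y\rangle\ \ge\ \rho\,p^\circ(\mathbf x)-\mathbb E\,p^\circ(X)+\tfrac1e\,\mathbb E[p(X\vee\mathbf x)-p(\mathbf x)].$$

The proof is in App. A. The usual analysis discards the last term, and we will need it.

## 4 Multilinear Functions.

We call a function *explicit* if it is given as
$$g(\mathbf x)=\sum_{u=1}^m c_u\prod_{i\in A_u}x_i\prod_{i\in B_u}(1-x_i),\qquad c_u\in\mathbb R,\quad A_u\cap B_u=\emptyset .$$
Its relaxation is the same formula evaluated at $\mathbf y$. On binary vectors, the product of two terms is a term or zero. Hence a degree-$L$ polynomial in $g$ is explicit with at most $(m+1)^L$ terms [1]. For constant $L$, the first $L$ moments of $g$ under any product distribution can therefore be computed exactly in polynomial time.

## 5 Main Results.

### 5.1 Motivation and Intuition.

A fixed polynomial must approximate $h$ at every value that $g$ may take, and this forces its degree up. Accuracy matters, however, only when the $1-1/e$ analysis is nearly tight. For strictly concave $h$, one expects tightness only when $g(X)$ takes two values, and a polynomial of low degree can match $h$ at two points.

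We therefore use moments of $g(X)$ to locate these points. We then choose a minorant $\phi$ of $h$ for rounding and a separate polynomial $\psi$ for the search direction. When $g(X)$ is spread out, the last term of Lemma 3.1 pays for the error.

### 5.2 Assumptions.

Fix a finite family $\mathcal H$ of functions that are concave and nondecreasing on $[0,1]$ and analytic in a neighborhood of it.

**Assumption 1.** *The objective is $f=\sum_{j=1}^Mw_jh_j(g_j)$, with $w_j\ge0$ and $h_j\in\mathcal H$.*

**Assumption 2.** *Each $g_j:\{0,1\}^N\to[0,1]$ is monotone submodular and explicit, with at most $m$ terms.*

These conditions are stronger than those of [1], which allow signed weights and require only the sum to be monotone submodular. In that generality the form of $f$ is no restriction: every nonnegative set function equals $h(\sum_i2^{-i}x_i)$ for some continuous $h\ge 0$.

### 5.3 An Adaptive Polynomial Estimator.

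For a function $\zeta$ on $[\ell,1]$, write $\zeta^\circ=\zeta-\zeta(\ell)$.

**Theorem 5.1.** *For every $h\in\mathcal H$ there are constants $L$ and $C$ with the following property. Given $\ell\in[0,1]$ and the first $L$ moments of a random variable $Z\in[\ell,1]$, one can compute in $O(1)$ operations polynomials $\phi,\psi$ of degree at most $L$ such that:*

1. *$\phi$ and $\psi$ are concave and nondecreasing on $[\ell,1]$;*
2. *$\phi(\ell)=h(\ell)$, and $\phi\le h$ and $\psi^\circ\le Ch^\circ$ on $[\ell,1]$;*
3. *for every $a\in[\ell,1]$,*

$$\rho\,\psi^\circ(a)-\mathbb E\,\psi^\circ(Z)+\tfrac1e\,\mathbb E\big(\psi(Z)-\psi(a)\big)_+\ \ge\ \rho\,h^\circ(a)-\mathbb E\,\phi^\circ(Z).\tag{5.1}$$

*For $h(s)=\log(1+s)$, one can take $L=2$ and $C=4$.*

The proof is in Apps. B and C. To use the theorem, define a *certificate* for $f$ at $\mathbf y$ as a pair $(p,q)$ of explicit monotone submodular functions with

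$$q\le f,\qquad q(\mathbf 0)=f(\mathbf 0),\qquad p^\circ(\mathbf e_i)\le Cf^\circ(\mathbf e_i)\ \text{ for all } i,\tag{5.2}$$

$$\langle \mathbf d_p(\mathbf y),\mathbf x-\mathbf y\rangle\ge\rho f^\circ(\mathbf x)-\mathbb E\,q^\circ(X)\quad\text{for all binary }\mathbf x.\tag{5.3}$$

For a single term $h(g)$, apply Thm. 5.1 with $\ell=g(\mathbf 0)$ and $Z=g(X)$, and take $p=\psi(g)$ and $q=\phi(g)$. With $a=g(\mathbf x)$, monotonicity gives
$$p(X\vee\mathbf x)-p(\mathbf x)\ge(\psi(Z)-\psi(a))_+.$$
Lemma 3.1 and (5.1) then imply (5.3). Conditions (5.2) and (5.3) are preserved by nonnegative combinations. Thus, under Assumptions 1 and 2, we can compute a certificate at any $\mathbf y$, taking the largest $L$ and $C$ over $\mathcal H$.

**Algorithm 1.** If $f_{\max}=0$, return $\mathbf 0$. Otherwise set $\mathbf y_1=\mathbf 0$ and $\gamma=\sqrt{r/(NK)}\,/\,(Cf_{\max})$.

1. For $k=1,\dots,K$:
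   - Compute a certificate $(p_k,q_k)$ at $\mathbf y_k$.
   - Compute $\tilde{\mathbf d}_k$ by the formula for $\mathbf d_{p_k}(\mathbf y_k)$, with $X_t$ replaced by $X_{\lfloor Kt\rfloor/K}$.
   - Set $\mathbf y_{k+1}=\Pi(\mathbf y_k+\gamma\tilde{\mathbf d}_k)$.
2. Choose $k$ maximizing $G_{q_k}(\mathbf y_k)$. Round $\mathbf y_k$ by pipage rounding with respect to $q_k$, and return the result $\hat{\mathbf x}$.

**Theorem 5.2.** *Under Assumptions 1 and 2, the following hold.*

*(a) Algorithm 1, with the constant degree $L$ of Thm. 5.1, returns $\hat{\mathbf x}\in\mathcal M$ with*
$$f^\circ(\hat{\mathbf x})\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}-2Cf_{\max}\sqrt{\frac{rN}{K}} .$$

*(b) A deterministic polynomial-time algorithm finds $\hat{\mathbf x}\in\mathcal M$ with*
$$f^\circ(\hat{\mathbf x})\ \ge\ \Big(1-\frac1e+\frac1{3r}\Big)\mathrm{OPT}.$$

The proof is in App. D. In contrast to (1.1), the only error in (a) vanishes with the number of iterations. The constant $1-1/e$ is optimal unless P = NP. Indeed, if each $g_j$ indicates whether one item is covered, then $\sum_j\log(1+g_j)$ is a multiple of the coverage function, and [6] applies.

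### 5.4 Nested Compositions.

Explicit monotone submodular functions have *depth* $0$. A function has depth at most $\Delta$ if it equals $\sum_jw_jh_j(g_j)$, where $w_j\ge0$, $h_j\in\mathcal H$, and each $g_j$ has depth at most $\Delta-1$ and takes values in $[0,1/2]$.

**Theorem 5.3.** *Suppose that $h'(1)>0$ for all $h\in\mathcal H$, and fix $\Delta$. For functions of depth at most $\Delta$, certificates can be computed in polynomial time, with $C$ depending only on $\mathcal H$ and $\Delta$. Both guarantees of Thm. 5.2 hold for these functions.*

The proof is in App. E.

### 5.5 Time Complexity.

Under Assumptions 1 and 2, every certificate has at most $M(m+1)^L$ terms, whatever the accuracy. An iteration makes $O(KN)$ evaluations of $G_{p_k}$ and one projection. The ratio $1-1/e-\epsilon$ needs $K=O(rN/\epsilon^2)$. Thm. 5.2(b) uses $N$ runs with $K=O(r^3N)$. We have not optimized these polynomials.

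## 6 Examples.

### 6.1 Summarization, Influence Maximization and Facility Location.

In [1], these objectives are positive combinations of terms $\log(1+g_j)$. The inner function is a nonnegative linear function, the fraction of nodes reached in a cascade, or the utility of a customer's best open facility. Each is a weighted coverage function with values in $[0,1]$. Thm. 5.2 applies with $L=2$, so only $\mathbb E g_j$ and $\mathbb E g_j^2$ are needed.

### 6.2 Cache Networks.

In [10, 1], the load $\lambda_j(\mathbf x)\le\bar s<1$ of edge $j$ is a nonnegative combination of products $\prod_i(1-x_i)$. The goal is to maximize the decrease of $\sum_j\lambda_j/(1-\lambda_j)$. Put
$$g_j=1-\lambda_j/\bar s,\qquad h(s)=-\frac1{1-\bar s+\bar ss}.$$
The decrease equals $f^\circ$ for $f=\sum_jh(g_j)$. Both assumptions hold, so Thm. 5.2 applies with a degree that depends only on $\bar s$.

## 7 Conclusion.

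For analytic concave functions of submodular multilinear functions, finitely many moments suffice to reach $1-1/e$ deterministically. Our results do not cover signed weights, or outer functions that are not analytic on $[0,1]$, such as $\sqrt s$ and $\min(2s,1)$. App. F shows that the last of these admits no estimator of our form, and that degree two is minimal for $\log(1+s)$. We leave arbitrary concave $h$ open.

## References

[1] G. Özcan, A. Moharrer, S. Ioannidis. Submodular maximization via Taylor series approximation. arXiv:2101.07423, 2021.

[2] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[3] N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

[4] N. Buchbinder, M. Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. arXiv:2409.14325, 2024.

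[5] S. Li. A note on the parameter $\ell$ in Buchbinder–Feldman's deterministic submodular matroid algorithm. arXiv:2604.27362, 2026.

[6] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[7] A. Ageev, M. Sviridenko. Pipage rounding. *J. Comb. Optim.*, 2004.

[8] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[9] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. arXiv:2201.00703, 2022.

[10] M. Mahdian, A. Moharrer, S. Ioannidis, E. Yeh. Kelly cache networks. *IEEE/ACM Trans. Netw.*, 2020.

[11] G. Özcan, S. Ioannidis. Stochastic submodular maximization via polynomial estimators. arXiv:2303.09960, 2023.

[12] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

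[13] M. Fahrbach, M. Liaee, M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.

[14] W. Bai, W. S. Noble, J. Bilmes. Submodular maximization via gradient ascent: the case of deep submodular functions. *NeurIPS*, 2018.

[15] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[16] P. Raghavan. Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*, 1988.

[17] S. Karlin, W. Studden. *Tchebycheff Systems.* Interscience, 1966.

[18] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *Eur. J. Oper. Res.*, 1991.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 3.1

Assume $p(\mathbf 0)=0$, and put $u_{\mathbf x}(t)=\mathbb E\,p(X_t\vee\mathbf x)$. The chain rule gives
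$$u_{\mathbf x}'(t)=\sum_iy_i\,\mathbb E[p(i\mid X_t\vee\mathbf x)].$$
This is nonincreasing in $t$, so $u_{\mathbf x}$ is concave. The same formula gives $\langle\mathbf d_p,\mathbf y\rangle=\int_0^1e^{t-1}u_{\mathbf 0}'\,dt$. Submodularity gives $\langle\mathbf d_p,\mathbf x\rangle\ge\int_0^1e^{t-1}(u_{\mathbf x}-u_{\mathbf 0})\,dt$. Since $\int_0^1e^{t-1}(u_{\mathbf 0}+u_{\mathbf 0}')\,dt=u_{\mathbf 0}(1)$, we get
$$\langle\mathbf d_p,\mathbf x-\mathbf y\rangle\ge\int_0^1e^{t-1}u_{\mathbf x}(t)\,dt-\mathbb E\,p(X).$$
By concavity, $u_{\mathbf x}(t)\ge p(\mathbf x)+t\,(u_{\mathbf x}(1)-p(\mathbf x))$. Finally, $\int_0^1e^{t-1}dt=\rho$ and $\int_0^1te^{t-1}dt=1/e$. ∎

## B A Two-Moment Construction

Square brackets denote divided differences: $\zeta[a,b]=\frac{\zeta(b)-\zeta(a)}{b-a}$, $\zeta[a,b,c]=\frac{\zeta[b,c]-\zeta[a,b]}{c-a}$, and so on. Repeated nodes are interpreted as limits.

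Let $H,\kappa\in C^1[0,1]$ vanish at $0$, with $H$ concave and nondecreasing and $\kappa$ strictly convex. For $z\neq b$, put
$$B(z,b)=\kappa(z)-\kappa(b)-\kappa'(b)(z-b)>0,\qquad R_b(z)=\frac{H(b)+H'(b)(z-b)-H(z)}{B(z,b)}\ge0,$$
and let $B(b,b)=0$. For $v\in(0,1]$ and $b\in[0,1)$, define the concave functions
$$\begin{aligned}\phi_v(z)&=H(v)+H'(v)(z-v)-R_v(0)\,B(z,v),\\ \chi_b(z)&=H(b)+H'(b)(z-b)-R_b(1)\,B(z,b),\end{aligned}$$
and let $\xi_b=\chi_b-H$. Then $\phi_v$ agrees with $H$ at $0$ and $v$, and $\chi_b$ agrees with $H$ at $b$ and $1$. Call $(H,\kappa)$ *admissible* if:

- **(A1)** every $R_b$ is nonincreasing on $[0,1]\setminus\{b\}$;
- **(A2)** every $\phi_v$ and every $\chi_b$ is nondecreasing on $[0,1]$;
- **(A3)** whenever $0<b<v\le1$ and $0\le a<v$,

$$e\,\xi_b[0,b,v]\,\kappa[0,a,1]\ \le\ \chi_b[a,1]\,\kappa[0,a,v].$$

By (A1), $\phi_v\le H\le\chi_b$.

**Lemma B.1.** *Let $(H,\kappa)$ be admissible, and let $Z\in[0,1]$ be random. From $\mathbb EZ$ and $\mathbb E\kappa(Z)$ one can construct concave nondecreasing $\phi,\psi\in\operatorname{span}\{z,\kappa\}$ with $\phi\le H$ and $\psi'(0)\le2H'(0)$, such that (5.1) holds for $h=H$ and $\ell=0$. The function $\phi$ is linear or is one of the $\phi_v$.*

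*Proof.* Let $\mu=\mathbb EZ$. If $\mu\ge\rho$, take $\psi=0$ and $\phi(z)=H(1)z$. Then $\mathbb E\phi(Z)\ge\rho H(1)$, which gives (5.1). If $\mu=0$, take $\phi=0$ and $\psi=\chi_0\ge H$.

Otherwise put $b=\mu/\rho\in(0,1)$. The map $z\mapsto\kappa[0,z]$ is continuous and strictly increasing, and $\mathbb E\kappa(Z)=\mathbb E\big[Z\,\kappa[0,Z]\big]$. Hence there is a unique $v\in(0,1]$ with $\mathbb E\kappa(Z)=\mu\,\kappa[0,v]$. By linearity,

$$\mathbb E\zeta(Z)=\zeta(0)+\mu\,\zeta[0,v]\qquad\text{for all }\zeta\in\operatorname{span}\{1,z,\kappa\}.\tag{B.1}$$

Write $\chi=\chi_b$ and $\xi=\xi_b$. Let $\sigma=\xi[0,b,v]$ if $v>b$, and $\sigma=0$ otherwise. Since $\xi\ge0=\xi(b)$, we have $\sigma\ge0$. Take
$$\phi=\phi_v,\qquad \psi(z)=\chi(z)-\chi(0)+b\sigma z .$$
Both functions are concave, and both are nondecreasing by (A2).

By (B.1), $\mathbb E\phi(Z)=\mu H[0,v]$ and $\mathbb E\psi(Z)=\mu\chi[0,v]+\mu b\sigma$. Also $\rho b=\mu$ and $-\rho\chi(0)=-\rho\xi(0)=\mu\,\xi[0,b]$. Therefore

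$$\begin{aligned}S(a)&:=\rho\psi(a)-\mathbb E\psi(Z)-\rho H(a)+\mathbb E\phi(Z)\\&=\rho\,\xi(a)+\mu\big(\xi[0,b]-\xi[0,v]\big)+\mu\sigma(a-b).\end{aligned}\tag{B.2}$$

We must show that $S(a)+\frac1e\mathbb E(\psi(Z)-\psi(a))_+\ge0$.

*Case $v\le b$.* For $z\neq b$ we have $\xi(z)=(R_b(z)-R_b(1))\,B(z,b)$. The first factor is nonnegative and nonincreasing. The second is convex and vanishes at $b$. Hence $\xi(v)\le(1-v/b)\,\xi(0)$, which means $\xi[0,v]\le\xi[0,b]$. By (B.2), $S(a)\ge0$.

*Case $v>b$.* Now $\xi[0,v]-\xi[0,b]=\sigma(v-b)$, so (B.2) becomes
$$S(a)=\rho\,\xi(a)-\mu\sigma(v-a).$$
This is nonnegative for $a\ge v$.

For $a<v$, put $\zeta(z)=\kappa(z)-\kappa[0,a]\,z$. This function is convex, vanishes at $0$ and $a$, and is nonpositive on $[0,a]$. On $[a,1]$, convexity of $\zeta$ and concavity of $\psi$ give
$$\zeta(z)\le\kappa[0,a,1]\,(z-a),\qquad \psi(z)-\psi(a)\ge\psi[a,1](z-a)\ge\chi[a,1](z-a).$$
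Thus, on all of $[0,1]$,
$$(\psi(z)-\psi(a))_+\ge\frac{\chi[a,1]}{\kappa[0,a,1]}\,\zeta(z).$$
By (B.1), $\mathbb E\zeta(Z)=\mu(v-a)\,\kappa[0,a,v]$. So (A3) yields
$$\tfrac1e\,\mathbb E(\psi(Z)-\psi(a))_+\ge\mu\sigma(v-a)\ge-S(a).$$

It remains to bound $\psi'(0)=\chi'(0)+b\sigma$. Both factors of $\xi$ are nonnegative and nonincreasing on $[0,b)$, so $\xi'(0)\le0$ and $\chi'(0)\le H'(0)$. If $v>b$, concavity of $\chi$ gives $\sigma\le-H[0,b,v]\le H'(0)/v$. Hence $b\sigma\le H'(0)$ in both cases. ∎

## C Proof of Theorem 5.1

If $\ell=1$ or $h$ is constant, constant polynomials suffice. We exclude these cases.

### C.1 The Logarithm.

Put $z=(s-\ell)/(1-\ell)$, $c=(1-\ell)/(1+\ell)\le1$ and $\kappa(z)=z^2$. Then
$$H(z):=h^\circ(s)=\log(1+cz)=\int_0^c\frac{z\,dt}{1+tz}.$$
For $n\ge1$, this gives
$$H[z_0,\dots,z_n]=\int_0^c(-t)^{n-1}\prod_{i=0}^n(1+tz_i)^{-1}dt .$$
The weight $w(t)=(1+tz_0)^{-1}(1+tz_1)^{-1}$ is nonincreasing, so Chebyshev's integral inequality gives $\int_0^ct^kw\le\frac1{k+1}\int_0^cw$. Hence, for all nodes in $[0,1]$,

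$$-\tfrac12H[z_0,z_1]\le H[z_0,z_1,z_2]\le0,\qquad 0\le H[z_0,z_1,z_2,z_3]\le\tfrac13H[z_0,z_1].\tag{C.1}$$

Here $R_b(z)=-H[b,b,z]$, so (A1) holds. Moreover $R_b\le H'(b)/2$. The derivatives of $\phi_b$ and $\chi_b$ at $1$ are therefore at least $H'(b)-H'(b)(1-b)\ge0$, and (A2) holds.

For (A3), all second divided differences of $\kappa$ equal $1$. By (C.1) and the symmetry of divided differences,
$$\begin{aligned}\xi_b[0,b,v]&=H[b,b,1]-H[0,b,v]\\&=b\,H[0,b,b,1]+(1-v)\,H[0,b,v,1]\le\tfrac13(1-v+b)\,H[b,1],\\[2pt] \chi_b[a,1]&\ge\chi_b[v,1]=H[b,1]+(v-b)\,H[b,b,1]\ge(1-v+b)\,H[b,1].\end{aligned}$$
Since $e<3$, (A3) follows.

Lemma B.1 now gives quadratic $\phi$ and $\psi$. They satisfy $\psi(z)\le2H'(0)z\le4H'(1)z\le4H(z)$. Returning to the variable $s$ and adding $h(\ell)$ to $\phi$ proves the theorem with $L=2$ and $C=4$.

### C.2 General Analytic Functions.

**Lemma C.1.** *Let $F\ge0$ be analytic on $[0,1]$ and not identically zero. Then $F=\omega u$, with $\omega\ge0$ a polynomial and $u>0$ analytic. For each $\eta\in(0,1]$, there is a polynomial $\tilde u>0$ such that $\theta=u/\tilde u$ is nonincreasing with values in $[1,1+\eta]$.*

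*Proof.* Factor out the finitely many zeros of $F$ in $[0,1]$, choosing the sign so that $u>0$. Let $\tilde u$ approximate $u(s)/(1+\eta(2-s)/3)$ closely enough in the $C^1$ norm. ∎

We repeatedly use the following fact. For a fixed positive weight and a fixed point $b$, the average of a nonincreasing function over the segment between $b$ and $z$ is nonincreasing in $z$.

*Step 1: a change of variable.* We choose a concave, strictly increasing polynomial $\pi$ such that $\beta=h'/\pi'$ is analytic, positive and nonincreasing on $[0,1]$.

If $h'(1)>0$, take $\pi(s)=s$. Otherwise apply Lemma C.1 to $-h''$ with $\eta=1$, and set $\pi''=-\omega\tilde u$ and $\pi'(1)=0$. Then $\beta(s)$ is the $|\pi''|$-weighted average of $\theta$ over $[s,1]$, so it is nonincreasing with values in $[1,2]$. It is analytic because it is a bounded quotient of analytic functions.

If $\beta$ is constant, then $h$ is a polynomial and $\phi=\psi=h$ works. Assume from now on that it is not.

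*Step 2: the second moment.* Apply Lemma C.1 anew to $-\beta'=\omega u$, with $\eta$ chosen below. Let $J$ be a polynomial with $J'=\omega\tilde u$, so that $-\beta'=\theta J'$. Put $\lambda=\pi(1)-\pi(\ell)$ and
$$z=\frac{\pi(s)-\pi(\ell)}\lambda,\qquad H(z)=\frac{h^\circ(s)}\lambda,\qquad \kappa(z)=\frac1\lambda\int_\ell^sJ\pi' .$$
Then $H'(z)=\beta(s)$ and $\kappa'(z)=J(s)$. In particular, $\kappa$ is strictly convex, and
$$-dH'=\theta\,d\kappa',\qquad \kappa'(1)-\kappa'(0)\le\beta(0).$$

We claim that there is $c\in(0,1]$, independent of $\ell$ and $\eta$, such that for all $v\in(0,1]$,

$$\int_0^v\frac zv\Big(1-\frac zv\Big)\,d\kappa'(z)\ \ge\ c\,\big(\kappa'(v)-\kappa'(0)\big).\tag{C.2}$$

In the variable $s$, the range of integration is an interval $I$. The integrand $W\ge0$ is a polynomial of degree $2\deg\pi$ with $\max_IW=1/4$, and $d\kappa'=(\omega u/\theta)\,ds$.

Map $I$ affinely onto $[0,1]$. Pairs of nonnegative polynomials $(W,\omega)$ of bounded degrees with $\max W=1/4$ and $\int\omega=1$ form a compact set, on which $\int W\omega$ is continuous and positive. Hence $\int_IW\omega\ge c_0\int_I\omega$, with $c_0>0$ depending only on the degrees. As $1\le\theta\le2$, (C.2) holds with $c=c_0\min u/(2\max u)$.

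Fix $\eta=c\,\beta(1)/(2e\,\beta(0))$.

*Step 3: admissibility.* The quotient $\frac{H'(b)-H'(z)}{\kappa'(z)-\kappa'(b)}$ is the $d\kappa'$-average of $\theta$ between $b$ and $z$. In turn, $R_b(z)$ is the average of this quotient between $b$ and $z$, with weight $|\kappa'-\kappa'(b)|$. So $R_b$ is nonincreasing with values in $[1,1+\eta]$. This proves (A1).

Let $\zeta$ be $\phi_b$ or $\chi_b$, and let $R$ be the corresponding value $R_b(0)$ or $R_b(1)$. Then $\zeta'(b)=H'(b)$ and $d(\zeta-H)'=(\theta-R)\,d\kappa'$, where $|\theta-R|\le\eta$. Hence
$$\zeta'(1)\ge\beta(1)-\eta\beta(0)\ge\beta(1)/2 .$$
This proves (A2), and also $\chi_b[a,1]\ge\beta(1)/2$.

For (A3), use the Peano formula $\zeta[0,a,v]=\frac1v\int_0^vT_a\,d\zeta'$. Here $T_a$ is the tent function on $[0,v]$ with peak $1$ at $a$, so that $\frac zv(1-\frac zv)\le T_a(z)\le1$. With $Q=(\kappa'(v)-\kappa'(0))/v$, the formula and (C.2) give
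$$\xi_b[0,b,v]\le\eta Q,\qquad \kappa[0,a,v]\ge cQ,\qquad \kappa[0,a,1]\le\beta(0).$$
Since $e\eta\beta(0)=c\beta(1)/2$, (A3) follows.

*Step 4: conclusion.* Both $z$ and $\kappa(z)$ are polynomials in $s$ of degree at most $L=\deg\pi+\deg J$, which does not depend on $\ell$. The first $L$ moments of $Z$ thus determine the two expectations that Lemma B.1 needs for $z(Z)$. The points $b$ and $v$ are found by solving polynomial equations in $s$ of degree at most $L$.

Multiply the resulting $\phi$ and $\psi$ by $\lambda$, substitute $z=z(s)$, and add $h(\ell)$ to $\phi$. The new functions are concave and nondecreasing because $z(s)$ is, and (5.1) is preserved. Since $H(z)\ge\beta(1)z$, we may take $C=2\beta(0)/\beta(1)$. ∎

For later use, suppose that $h'(1)>0$. Then $\pi(s)=s$, and either $\phi$ is affine or $\phi''=-RJ'$ with $R\le2$ and $J'\le|h''|$. In both cases,

$$|\phi''|\le2|h''|\quad\text{on }[\ell,1].\tag{C.3}$$

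## D Proof of Theorem 5.2

*(a)* If $f_{\max}=0$, then $f$ is constant. Otherwise, the function $t\mapsto\mathbb E[p_k(i\mid X_t)]$ is nonincreasing, and by (5.2) its values lie in $[0,Cf_{\max}]$. Hence
$$0\le\tilde d_{k,i}\le Cf_{\max},\qquad 0\le\tilde d_{k,i}-d_{p_k,i}(\mathbf y_k)\le Cf_{\max}/K .$$
Let $\mathbf x^*$ be optimal. We have $\|\mathbf y_k\|_1\le r$. We also have $\mathbb E\,q_k^\circ(X)\le G_{q_k^\circ}(\mathbf y_k)$, because $1-e^{-y}\le y$. So (5.3) gives

$$\langle\tilde{\mathbf d}_k,\mathbf x^*-\mathbf y_k\rangle\ge\rho\,\mathrm{OPT}-G_{q_k^\circ}(\mathbf y_k)-Cf_{\max}r/K.\tag{D.1}$$

We now follow the standard analysis of projected ascent [19]. Projection is nonexpansive, so
$$\|\mathbf y_{k+1}-\mathbf x^*\|_2^2\le\|\mathbf y_k-\mathbf x^*\|_2^2-2\gamma\langle\tilde{\mathbf d}_k,\mathbf x^*-\mathbf y_k\rangle+\gamma^2NC^2f_{\max}^2 .$$
Summing over $k$ and using $\|\mathbf y_1-\mathbf x^*\|_2^2\le r$ gives
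$$\frac1K\sum_{k=1}^K\langle\tilde{\mathbf d}_k,\mathbf x^*-\mathbf y_k\rangle\le\frac r{2\gamma K}+\frac{\gamma NC^2f_{\max}^2}2=Cf_{\max}\sqrt{\frac{rN}K}.$$
Combine this with (D.1) and $r/K\le\sqrt{rN/K}$. Since $q_k(\mathbf 0)=f(\mathbf 0)$ for all $k$, the selected index satisfies
$$G_{q_k^\circ}(\mathbf y_k)\ge\rho\,\mathrm{OPT}-2Cf_{\max}\sqrt{rN/K}.$$
The function $q_k$ is explicit, monotone and submodular, so pipage rounding applies exactly. It gives $f^\circ(\hat{\mathbf x})\ge q_k^\circ(\hat{\mathbf x})\ge G_{q_k^\circ}(\mathbf y_k)$.

*(b)* For each $i\in V$, run Algorithm 1 on $\mathbf x\mapsto f(\mathbf x\vee\mathbf e_i)$ over the contraction $\mathcal M/i$, with loops deleted and $K=\lceil3600C^2r^3N\rceil$. If no elements remain, the output is empty. Add $i$ to the output, and return the best of these $N$ solutions.

Each contracted instance satisfies both assumptions with the same family $\mathcal H$, and its $f_{\max}$ is at most $\mathrm{OPT}$. The error term in (a) is therefore at most $\mathrm{OPT}/(30r)$. By submodularity, an optimal solution contains an element $i$ with $f^\circ(\mathbf e_i)\ge\mathrm{OPT}/r$. The run for this element has value at least
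$$f^\circ(\mathbf e_i)+\rho\big(\mathrm{OPT}-f^\circ(\mathbf e_i)\big)-\frac{\mathrm{OPT}}{30r}\ \ge\ \Big(\rho+\frac1{er}-\frac1{30r}\Big)\mathrm{OPT}.$$
Since $1/e-1/30>1/3$, the claim follows. ∎

## E Proof of Theorem 5.3

For $\Lambda\ge1$, a *$\Lambda$-certificate* for $f$ at $\mathbf y$ is a triple $(p,\underline f,\overline f)$ of explicit monotone submodular functions with the following properties:

- $\underline f\le f\le\overline f$, with equality at $\mathbf 0$;
- $\overline f^{\,\circ}\le(1+1/\Lambda)f^\circ$, and $p^\circ(\mathbf e_i)\le Cf^\circ(\mathbf e_i)$ for all $i$;
- for all binary $\mathbf x$,

$$\langle\mathbf d_p(\mathbf y),\mathbf x-\mathbf y\rangle\ge\rho f^\circ(\mathbf x)-\mathbb E\,\underline f^\circ(X)+\Lambda\,\mathbb E(\overline f-\underline f)(X).\tag{E.1}$$

Then $(p,\underline f)$ is a certificate. Increasing $\Lambda$ only strengthens the requirements, and nonnegative combinations preserve them.

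We show by induction on the depth that $\Lambda$-certificates are computable in polynomial time for every fixed $\Lambda$, with $C$ depending only on $\Lambda$, $\mathcal H$ and the depth. At depth $0$, Lemma 3.1 allows $p=\underline f=\overline f=f$. It remains to treat a single term $h(g)$. Put $\ell=g(\mathbf 0)$.

*Step 1: explicit $g$ with values in $[0,1]$.* Let $h$ be any analytic concave function with $h'(1)>0$. We may assume that $\eta=1/\Lambda\le h'(1)/h'(0)$. By Lemma C.1, there is a concave polynomial $\pi$ with
$$h''=\theta\pi'',\qquad 1\le\theta\le1+\eta,\qquad \pi'(1)=\frac{h'(1)}{1+\eta/2}.$$
If $h$ is affine, take $\pi''=0$. The functions $h_1=(1+\eta)\pi-h$ and $h_2=h-\pi$ are analytic and concave, and have positive derivative at $1$. Moreover,
$$h=\Lambda h_1+(1+\Lambda)h_2 .$$
Apply Thm. 5.1 to $h_1$ and $h_2$ with $Z=g(X)$, obtaining $(\phi_1,\psi_1)$ and $(\phi_2,\psi_2)$. Define
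$$\underline h=\pi+\phi_2,\qquad \overline h=(1+\eta)\pi-\phi_1,\qquad p=\Lambda\psi_1(g)+(1+\Lambda)\psi_2(g).$$
Then $\underline h\le h\le\overline h$ on $[\ell,1]$, with equality at $\ell$, and $\overline h^{\,\circ}\le(1+\eta)\pi^\circ\le(1+\eta)h^\circ$.

The polynomial $\underline h$ is concave and nondecreasing, and so is $\overline h$. Indeed, (C.3) gives $|\phi_1''|\le2\eta|\pi''|\le(1+\eta)|\pi''|$, and
$$\phi_1'(1)\le\phi_1'(\ell)\le h_1'(\ell)\le\eta h'(0)\le h'(1)\le(1+\eta)\pi'(1).$$
Finally,
$$\underline h^\circ-\Lambda(\overline h-\underline h)=\Lambda\phi_1^\circ+(1+\Lambda)\phi_2^\circ .$$
Adding the certificates for $h_1(g)$ and $h_2(g)$ with weights $\Lambda$ and $1+\Lambda$ therefore gives (E.1) and the bound on $p^\circ(\mathbf e_i)$. Thus $(p,\underline h(g),\overline h(g))$ is a $\Lambda$-certificate.

*Step 2: $g$ of smaller depth with values in $[0,1/2]$.* Put $\tau=h'(1)/2$ and $h_-(s)=h(s)-\tau s$, so that $f=h(g)=h_-(g)+\tau g$. Choose
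$$\Lambda'\ge\max\Big\{3\Lambda,\ \frac{h'(0)+\Lambda(h'(0)+\tau)}{\tau}\Big\}.$$
By induction, $g$ has a $\Lambda'$-certificate $(p',\underline g,\overline g)$, and $\overline g\le2g\le1$. Step 1 gives a $\Lambda'$-certificate $(p'',\underline h(\overline g),\overline h(\overline g))$ for $h_-(\overline g)$. Set
$$p=p''+\tau p',\qquad \underline f=\underline h(\underline g)+\tau\underline g,\qquad \overline f=\overline h(\overline g)+\tau\overline g .$$
These functions are explicit, monotone and submodular, and $\underline f\le f\le\overline f$ with equality at $\mathbf 0$. Concavity gives $h_-^\circ(\overline g)\le(1+1/\Lambda')\,h_-^\circ(g)$. This yields the bound on $p^\circ(\mathbf e_i)$, and also
$$\overline f^{\,\circ}\le(1+1/\Lambda')^2f^\circ\le(1+1/\Lambda)f^\circ .$$

Let $E_1=\mathbb E(\overline h-\underline h)(\overline g(X))$ and $E_2=\mathbb E(\overline g-\underline g)(X)$. The polynomial $\underline h$ is concave and nondecreasing, lies below $h_-$, and agrees with it at $\ell$. It is therefore $h'(0)$-Lipschitz on $[\ell,1]$. Adding the two instances of (E.1), with weights $1$ and $\tau$, and using $\overline g\ge g$, gives
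$$\langle\mathbf d_p(\mathbf y),\mathbf x-\mathbf y\rangle\ge\rho f^\circ(\mathbf x)-\mathbb E\,\underline f^\circ(X)+\Lambda'E_1+(\tau\Lambda'-h'(0))E_2 .$$
Also $\mathbb E(\overline f-\underline f)(X)\le E_1+(h'(0)+\tau)E_2$. The choice of $\Lambda'$ now gives (E.1).

Each level takes sums and polynomials of constant degree, so all sizes remain polynomial at fixed depth. App. D uses only the existence of certificates and closure of the class under contraction, so both of its parts apply. ∎

## F Limits of the Estimator

Take $\ell=0$ and $a=1/2$ in (5.1).

Let $h(s)=\log(1+s)$, and let $Z=1/2$ with probability $\rho$ and $Z=0$ otherwise. The left side of (5.1) is zero, which forces $\phi(1/2)=h(1/2)$. An affine $\phi$ would then have $\phi(1)=2\log(3/2)>h(1)$. Hence degree two is necessary in Thm. 5.1.

Now let $h(s)=\min(2s,1)$, and let $Z$ equal $0$, $1/2$ and $1$ with probabilities $1/e$, $1/e$ and $1-2/e$. The left side of (5.1) is
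$$-\rho(1-2/e)\big(\psi(1)-\psi(1/2)\big)\le0 .$$
This forces $\phi(1/2)=\phi(1)=1$. A nondecreasing polynomial with these values is constant, contradicting $\phi(0)=0$. Hence Thm. 5.1 does not extend to all concave functions, at any degree.
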